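# THE MEMORY NEEDED TO MATCH A MIXTURE OF LMS FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how much memory an adaptive filter needs in order to compete with the best of the LMS filters of orders $1$ to $m$, on bounded signals and for any common step size $\mu\le 1/m$. For deterministic filters with $D$ words of memory, where $D$ ranges from order $m$ to $m^2$, the optimal worst-case ratio of long-run squared errors is $\Theta(m^2/D)$. Here the word length is at least logarithmic in $m/\mu$, errors are measured above a floor set by the word length, and LMS filters whose weights overflow are excluded. For one-step-ahead prediction, a deterministic predictor with $S\ge m$ bits, or $S$ continuous state variables, loses a factor of at least order $\log^2(m^2/S)$ when $S$ is below a constant times $m^2$. In particular, the bank of LMS predictors has no lattice realization with $O(m)$ continuous states. We also construct a stationary ergodic filtering problem on which a sliding-window mixture outperforms every randomized filter with $o(m^2)$ bits by a factor of order $m/\log m$. The proofs show that slowly drifting tones can write order $m^2$ independent numbers into the bank while the filters that store them make almost no error.

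*Index Terms*— Universal prediction, model mixture, LMS, lattice filters, memory lower bounds

## I. INTRODUCTION

In this paper, we ask whether the performance of the best LMS filter among $m$ model orders can be obtained with the resources of a single filter. The LMS-Bayesian algorithm of Kozat and Singer [1] runs all $m$ orders and weights them by past performance. Implemented directly, it stores $m(m+1)/2$ weights. It is suggested in [1] that a lattice could supply all the orders at the cost of one, as it does for least squares [2]. We show that no structure of linear size can do this. Moreover, no deterministic algorithm with subquadratic memory comes within a constant factor of the best order on all bounded signals.

A *signal* consists of an input $x(n)$ and a desired response $d(n)$, both bounded by $1$ in magnitude and zero for $n\le0$. It is a *prediction signal* if $x(n)=d(n-1)$, which is the case treated in [1]. With $\boldsymbol x_k(n)=[x(n),\dots,x(n-k+1)]^T$, the LMS filter of order $k$ starts from zero weights and runs

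$$
\begin{aligned}
e_k(n)&=d(n)-\boldsymbol w_k^T(n)\boldsymbol x_k(n),\\
\boldsymbol w_k(n+1)&=\boldsymbol w_k(n)+\mu e_k(n)\boldsymbol x_k(n).
\end{aligned}\tag{1}
$$

Its loss is $l_n(k)=\sum_{i\le n}e_k^2(i)$. The loss $l_n(F)$ of any other filter $F$ is defined in the same way.

Let $\hat d_k(n)$ be the output of (1) clipped to $[-1,1]$. We use the LMS-Bayesian mixture in the form

$$
\hat d(n)=\sum_{k=1}^m u_k(n)\hat d_k(n),\qquad u_k(n)\propto\exp\Big(-\tfrac18\sum_{i<n}[d(i)-\hat d_k(i)]^2\Big),\tag{2}
$$

where the $u_k(n)$ sum to one. The standard bound for exponential weights [3, Sec. 3.3] gives, for every signal,

$$
l_n(\mathrm{mix})\le\min_k l_n(k)+8\ln m.\tag{3}
$$

A competing deterministic filter has a state with a fixed initial value. Its output is a function of $n$, the state and $x(n)$. Its next state is a function of these and $d(n)$. Both functions may be arbitrary Borel maps, so computation is unrestricted. The filter has *$S$ bits* if its state takes at most $2^S$ values, and *$D$ words of $b$ bits* if $S=Db$. It has *$D$ real registers* if its state lies in $\mathbb R^D$ and depends continuously on the past samples. A randomized filter is a deterministic one drawn at random, independently of the signal.

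Section II reviews earlier work. Section III states and proves the results for deterministic filters. Section IV treats randomized filters and the sliding-window mixture.

## II. BACKGROUND

Singer and Feder [2] mixed recursive least-squares predictors of all orders and implemented the mixture with a lattice of linear size. The gradient adaptive lattice [4] also produces predictions of every order, but these are not the predictions of (1). Variable tap-length rules [5] and combination schemes [6], [7] adapt the order using a few filters. To our knowledge, no superlinear memory lower bound was known for competing with the bank (1).

Finite-memory universal prediction was studied in [8], and memory bounds for prediction with expert advice were proved in [9], [10]. The closest result is that of Woodruff, Zhang and Zhou [10], who show that cycling through pools of experts is nearly optimal among deterministic streaming algorithms. Our upper bound uses the same cycling idea. In their model, the experts' predictions are arbitrary and are supplied free of charge, so $m$ counters always suffice. Here the experts are fixed recursions driven by one signal, and the question is whether their states can be shared. Quadratic memory bounds are also known for high-accuracy regression with independent regressors [11]. Those bounds do not apply to a delay line, for which least squares needs only $O(m)$ registers.

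Drift of the LMS weights under poor excitation is classical [12]. We show that such drift can be controlled separately in each order. The underlying idea of transporting a vector with a slowly moving subspace goes back to the adiabatic theorem [13]. Composing loops to produce prescribed transformations is familiar from holonomic computation [14]. Our commutator formula (8) is an affine version of Widom's identity for products of Toeplitz matrices [15].

## III. MEMORY RESULTS FOR THE LMS-BAYESIAN ALGORITHM

In this section, we give the tradeoff between memory and performance for deterministic filters. Throughout the paper, $c$ and $C$ denote positive absolute constants that may change between occurrences. We assume $m\ge C$ and $0<\mu\le1/m$.

**Theorem 1:** *Let $b\ge C\log(m/\mu)$ and $Cm\le D\le m^2$. For a given signal, let $l_n^*$ be the minimum of $l_n(k)$ over the orders $k\le m$ with $\sup_i\|\boldsymbol w_k(i)\|\le2^b$.*

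*(a) For every deterministic filter $F$ with $D$ words of $b$ bits, or with $D$ real registers, there is a signal such that, for all large $n$,*

$$
l_n(F)\ge c\,\frac{m^2}{D}\,\big(l_n^*+2^{-b}n\big).
$$

*(b) There is a deterministic filter $F$ with $D$ words of $b$ bits such that, for every signal,*

$$
l_n(F)\le C\,\frac{m^2}{D}\,\big(l_n^*+2^{-b}n\big)+O(1),
$$

*where the last term is independent of $n$ and of the signal.*

For example, any deterministic lattice or variable tap-length filter with $O(m)$ words has a long-run mean-square error (MSE) of order $m$ times that of the best LMS filter on some signal. The next theorem shows that the ratio remains unbounded for prediction signals.

**Theorem 2:** *Let $m\le S\le cm^2$. For every deterministic predictor $F$ with $S$ bits, or with $S$ real registers, there is a prediction signal such that, for all large $n$,*

$$
l_n(F)\ge c\,\log^2\!\Big(\frac{m^2}{S}\Big)\Big(\min_{k\le m}l_n(k)+(\mu/m)^Cn\Big).
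$$

**Corollary:** *A deterministic system with $D$ real registers that outputs the predictions of all $m$ LMS filters on every prediction signal must have $D\ge cm^2$.*

Indeed, adding $m$ registers for the losses in (2) yields a predictor that satisfies (3). This contradicts Theorem 2 if $(D+m)/m^2$ is small enough.

### Proof of Theorem 1(a)

We write data into the bank at negligible loss and find two data sets that $F$ cannot tell apart. We then rearrange the bank so that its filters nearly agree on one response in the first case and on a different response in the second. We begin with the energy inequality of [16].

**Lemma 1:** *Suppose that $\mu\|\boldsymbol x(n)\|^2\le1$ and $\boldsymbol v(n+1)=\boldsymbol v(n)+\mu[\nu(n)-y(n)]\boldsymbol x(n)$, where $y(n)=\boldsymbol v^T(n)\boldsymbol x(n)$. Then*

$$
\|\boldsymbol v(N)\|^2+\mu\sum_{0\le n<N}y^2(n)\le\|\boldsymbol v(0)\|^2+\mu\sum_{0\le n<N}\nu^2(n).
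$$

*Proof:* One step increases $\|\boldsymbol v\|^2$ by at most $2\mu y(\nu-y)+\mu(\nu-y)^2=\mu(\nu^2-y^2)$. □

Suppose that a fixed vector $\boldsymbol w^\circ$ has loss $\mathcal E$ on some interval, and that LMS starts within $\Delta$ of it. Lemma 1 gives, on that interval,

$$
\|\boldsymbol w(n)-\boldsymbol w^\circ\|^2\le\Delta^2+\mu\mathcal E,\qquad \sum e^2(n)\le4\mathcal E+2\Delta^2/\mu.\tag{4}
$$

**Tones and hidden coordinates.** Put $M=\lfloor m/32\rfloor$ and $L=13M$. Call the $M$ filters of orders $k=2L+r$, $5M<r\le6M$, *active*, and label them by $r$. With $z$ denoting the unit delay, identify a weight vector with its error polynomial $1-\sum_{j=1}^k w_jz^j$.

For $\eta=(\eta_0,\dots,\eta_{6M})$ with $|\eta_0|+2\sum_{p\ge1}|\eta_p|\le\frac12$, define

$$
\phi(\omega)=1+\eta_0+2\sum_{p\ge1}\eta_p\cos p\omega,\qquad f(\omega)=2\cos L\omega+\phi(\omega),
$$

and $Q_\eta(e^{i\omega})=e^{iL\omega}f(\omega)$. Then $Q_\eta$ is a real polynomial of degree $2L$ with constant term $1$, and $Q_0=1+z^L+z^{2L}$.

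Since $\frac12\le\phi\le\frac32$, the function $f$ alternates in sign at the multiples of $\pi/L$. The zeros of $Q_\eta$ are therefore $e^{\pm i\omega_j(\eta)}$, with $0<\omega_1<\dots<\omega_L<\pi$. At each of them, $|f'|\ge\sqrt7L/2-3M\ge L$. In particular, the $\omega_j$ are Lipschitz in $\eta$.

For $h\in\mathbb R^r$, let $\boldsymbol w(\eta,h)$ have error polynomial $Q_\eta H$, where $H=1+\sum_j h_jz^j$. Write $\boldsymbol w(h)=\boldsymbol w(0,h)$. Shorter vectors $h$ are padded with zeros. Every $\boldsymbol w(\eta,h)$ predicts the tones $\omega_j(\eta)$ perfectly.

Let $V_\eta\subset\mathbb R^k$ be the orthogonal complement of the coefficient vectors of $zQ_\eta,\dots,z^rQ_\eta$. It has dimension $2L$. Let $g_j$ be the Fourier coefficients of $2+\phi^2$. The difference $f^2-2-\phi^2$ has no frequency below $7M$. Hence, along any path $\eta(t)$,

$$
\langle z^iQ,z^jQ\rangle=g_{i-j},\qquad\langle z^iQ,z^j\dot Q\rangle=\tfrac12\dot g_{i-j},\qquad0\le i,j\le r.\tag{5}
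$$

This Gram matrix is at least $2I$, so the projection onto $V_\eta$ is $m^C$-Lipschitz in $\eta$. Also, $\|\boldsymbol w(h)-\boldsymbol w(h')\|=\sqrt3\,\|h-h'\|$.

Consider a prediction signal $d(n)=L^{-1}\sum_j\cos(n\omega_j+\psi_j)$. Over any $2L$ consecutive times, every $\boldsymbol v\in V_\eta$ can be written as

$$
\boldsymbol v=\sum_n a(n)\boldsymbol x_k(n),\qquad |a(n)|\le m^C\|\boldsymbol v\|.\tag{6}
$$

To see this, note that the regressors lie in $V_\eta$. Their first $2L$ coordinates form a product of two square Vandermonde matrices in the zeros of $Q_\eta$ and diagonal matrices with entries of modulus $1$ or $1/(2L)$. The entries of the inverse Vandermonde matrices are coefficients of the Lagrange polynomials $Q(z)/[(z-\chi)Q'(\chi)]$, where $\chi$ is a zero of $Q$. These have modulus at most $4/L$, which proves (6).

A *segment* is a finite signal that is applied with an empty delay line and ends with $m+1$ zeros. Given an accuracy $0<\zeta<1$, we write $O^*(y)$ for a quantity bounded by $(m/(\mu\zeta))^Cy$. A rotation $O\in SO(M)$ acts on $\mathbb R^r$ by rotating both $(h_1,\dots,h_M)$ and $(h_r,\dots,h_{r-M+1})$, and fixing the other coordinates.

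**Lemma 2 (steering):** *For each active $r$, choose $O_r\in SO(M)$ and $a_r\in\mathbb R^r$ with $\|a_r\|\le m^2$. There is a single prediction segment with the following property. For every active $r$, every $\|h\|\le m^2$ and every $\Delta\ge0$, if filter $r$ starts within $\Delta$ of $\boldsymbol w(h)$, then*

- *it ends within $\Delta+\zeta$ of $\boldsymbol w(O_rh+a_r)$;*
- *its loss is at most $C\Delta^2/\mu+\zeta$;*
- *its weight norm stays below $\Delta+m^C$.*

*The length of the segment is $O^*(1)$ and depends only on $m,\mu,\zeta$. When all $O_r=I$, the segment depends continuously on $(a_r)$.*

*Proof:* We first construct an ideal motion of the weights, and then show that LMS follows it.

*Step 1: transport around loops.* Along a path $\eta(t)$, let $h(t)$ evolve so that the velocity of $\boldsymbol w(\eta,h)$ lies in $V_\eta$. Adjoin the coordinate $h_0=1$. By (5), this condition is

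$$
\dot h=-\tfrac12\Gamma^{-1}\dot\Gamma h,\tag{7}
$$

where row $0$ of $\Gamma$ is $(1,0,\dots,0)$ and $\Gamma_{ij}=g_{i-j}$ for $i\ge1$. The operator norms of $\Gamma$, $\Gamma^{-1}$ and the partial derivatives of $\Gamma$ are bounded by absolute constants.

At $\eta=0$ we have $\Gamma^{-1}\partial_p\Gamma=\frac23X_p$. Here row $0$ of $X_p$ vanishes and, for $1\le i\le r$,

$$
(X_0h)_i=h_i,\qquad(X_ph)_i=h_{i-p}+h_{i+p}\quad(p\ge1),
$$

with $h_j=0$ outside $0\le j\le r$.

Put $B_p=-\frac12\Gamma^{-1}\partial_p\Gamma$, and note that $\partial_pB_q-\partial_qB_p=2[B_p,B_q]$. The transport (7) around a square of side $y$ in the $(\eta_p,\eta_q)$ plane, based at $0$, is therefore

$$
I+y^2\big(\partial_pB_q-\partial_qB_p-[B_p,B_q]\big)+O(y^3)=I+\tfrac19y^2[X_p,X_q]+O(y^3).
$$

Call a tuple $Z=(Z_r)$ of matrices *attainable* if, for some $\theta>0$ and all small $s\ge0$, there is a loop with transport $I+sZ_r+O(s^{1+\theta})$ in every active filter. The loop must consist of a fixed number of squares whose sides are continuous in $s$ and vanish at $s=0$.

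Thus $[X_p,X_q]$ is attainable. Reversing and concatenating loops gives negatives and sums. The group commutator of two loops with parameter $\sqrt s$ gives the matrix commutator. Each tuple below needs only an absolutely bounded number of these operations, so $\theta$ and the implied constants are absolute.

*Step 2: acting on one filter only.* For $0\le p<q$ and $\delta=q-p$, direct multiplication gives

$$
([X_p,X_q]h)_i=h_{i+\delta}\big(1_{i>p}-1_{i\le r-q}\big)+h_{i-\delta}\big(1_{i\le r-p}-1_{i>q}\big).\tag{8}
$$

Let $E_{ij}$ be the matrix units, taken to be zero unless $1\le i\le r$ and $0\le j\le r$. Write $\bar p=r+1-p$. By (8), $[X_0,X_j]=E_{j0}$, which generates translation of $h_j$. For $1\le p<q\le6M$, subtracting two instances of (8) gives

$$
Y_{pq}:=[X_{p-1},X_{q-1}]-[X_p,X_q]=E_{pq}-E_{qp}+E_{\bar p\bar q}-E_{\bar q\bar p}.
$$

Set $Y_{qp}=-Y_{pq}$. In filter $r$, we have $Y_{pq}=Y_{\bar p\bar q}$ when $p,q\le r$. For distinct indices at most $r/2$, we have $[Y_{ij},Y_{jl}]=Y_{il}$, and generators with disjoint indices commute.

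Fix an active $r_0$ and consider

$$
Z=[Y_{r_0-M-2,\,r_0},\,Y_{1,M+1}].
$$

In filter $r=r_0+j$, the first argument equals

- $Y_{M+3+j,\,1+j}$ if $0\le j<M$;
- $E_{M+2,0}$ if $j=-1$;
- zero if $j<-1$.

It commutes with $Y_{1,M+1}$ unless $j=0$. Hence $Z$ equals $Y_{M+3,M+1}$ in filter $r_0$ and vanishes in all other active filters.

Further commutators preserve this vanishing. Two commutators with the $Y$'s give $Y_{ij}$ in filter $r_0$ alone, for any distinct $i,j\le M$. In that filter, with $r=r_0$,

$$
[Y_{12},E_{20}]=E_{10},\qquad[Y_{12},E_{r-1,0}]=E_{r0},\qquad[Y_{i1},E_{10}]=E_{i0}\quad(1<i<r).
$$

So every coordinate translation is also attainable in filter $r_0$ alone.

The maps $h\mapsto O_rh+a_r$ jointly factor into at most $m^3$ plane rotations and translations $\exp(aZ)$ of these kinds, with $|a|\le m^2$. Replace each factor by $N$ copies of its loop with $s=|a|/N$, reversed if $a<0$. Each copy differs from $\exp(aZ/N)$ by at most $m^CN^{-1-\theta}$, where we may assume $\theta\le1$.

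All products of consecutive exact factors are rigid motions of matrix norm at most $m^C$. Telescoping therefore bounds the error of every partial product by $m^CN^{-\theta}$ once $N\ge m^C$. Choose $N=O^*(1)$ so that the final error in $\boldsymbol w$ is at most $\zeta/2$.

Giving equal time to all sides yields an $O^*(1)$-Lipschitz loop $\eta(t)$, $0\le t\le1$, along which $\|h(t)\|\le m^C$. When all $O_r=I$, this loop is continuous in $(a_r)$.

*Step 3: LMS follows the transport.* Extend $\eta(t)$ and $h(t)$ as constants on either side of $[0,1]$. Let $\alpha(t)$ equal $1$ on $[0,1]$, vanish outside $[-1,2]$, and be linear in between. For a large multiple $T$ of $2L$, use the prediction signal

$$
d(n)=\frac{\alpha(n/T)}L\sum_{j=1}^L\cos\psi_j(n),\qquad\psi_j(n+1)-\psi_j(n)=\omega_j(\eta(n/T)),
$$

with $\psi_j(0)=0$, starting at $n=-T$. Put $\boldsymbol w^\circ(n)=\boldsymbol w(\eta(n/T),h(n/T))$.

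Within $2m$ samples of any given time, $d$ differs by $O^*(1/T)$ from the signal with amplitude and frequencies frozen at that time. Thus the prediction error of $\boldsymbol w^\circ(n)$ is $O^*(1/T)$.

Divide $[0,T)$ into blocks of length $2L$. The increment of $\boldsymbol w^\circ$ over a block has size $O^*(1/T)$. By the transport condition, it lies within $O^*(T^{-2})$ of the space $V_\eta$ at the start of the block. Apply (6) to the frozen signal, and then replace the frozen regressors by the actual ones. The increment becomes

$$
\mu\sum_{n\in\text{block}}e^\circ(n)\boldsymbol x_k(n)+O^*(T^{-2}),\qquad e^\circ(n)=O^*(1/T).
$$

Set $e^\circ=0$ outside $[0,T)$. Summing over the blocks shows that

$$
\boldsymbol w^\dagger(n)=\boldsymbol w^\circ(0)+\mu\sum_{i<n}e^\circ(i)\boldsymbol x_k(i)
$$

stays within $O^*(1/T)$ of $\boldsymbol w^\circ(n)$.

Now $\boldsymbol v=\boldsymbol w_k-\boldsymbol w^\dagger$ satisfies the recursion of Lemma 1 with $\nu=d-\boldsymbol x_k^T\boldsymbol w^\dagger-e^\circ=O^*(1/T)$. Moreover, $e_k=\nu+e^\circ-\boldsymbol v^T\boldsymbol x_k$. The segment has $O(T)$ samples, so

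$$
\|\boldsymbol v\|^2\le\Delta^2+O^*(1/T),\qquad\sum e_k^2\le C\Delta^2/\mu+O^*(1/T).
$$

A sufficiently large $T=O^*(1)$ completes the proof. □

The next lemma prevents errors from accumulating over repeated segments.

**Lemma 3 (reset):** *Suppose that each active filter has weight norm at most $m$ and lies within $\Delta_r$ of the set $\{\boldsymbol w(h):h\in\mathbb R^r\}$. There is a prediction segment of length $O^*(1)$, depending on the weights, that leaves every active filter within $\zeta$ of $\boldsymbol w(0)$. Filter $r$ loses at most $C\Delta_r^2/\mu+\zeta$, and its weight norm stays below $m^C$.*

*Proof:* Use the tones of $\eta=0$. Raise their amplitude linearly over $T$ samples, and then hold it for $m$ samples and $T$ further blocks of length $2L$. Compare filter $r$ with the nearest point $\boldsymbol w^\circ$ of the stated set. This point has loss $O^*(1/T)$, so by (4) the filter loses at most $2\Delta_r^2/\mu+O^*(1/T)$.

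These losses sum to $O^*(1)$. Hence there is a block in which the total loss of all active filters is $O^*(1/T)$. In that block the weights move by $O^*(T^{-1/2})$, and $e_k=-(\boldsymbol w_k-\boldsymbol w^\circ)^T\boldsymbol x_k$. By (6), the component of $\boldsymbol w_k-\boldsymbol w^\circ$ in $V_0$ at the end of the block is $O^*(T^{-1/2})$. Each filter is therefore this close to some $\boldsymbol w(h_r)$ with $\|h_r\|\le Cm$.

End the hold there and lower the amplitude to zero over $T$ samples. By (4), this costs $O^*(1/T)$ and leaves the distance at $O^*(T^{-1/2})$. Finally, apply Lemma 2 with $O_r=I$, $a_r=-h_r$ and accuracy $\zeta/2$, and take $T=O^*(1)$ large. □

We next need two data matrices that produce the same memory state and whose corresponding rows are almost equally far apart. We use two published inequalities for the standard Gaussian measure $\gamma_N$ on $\mathbb R^N$.

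- *Talagrand's inequality* [17]: any law $P$ can be coupled with $\gamma_N$ so that the mean-square distance is at most $2\,\mathrm{KL}(P\|\gamma_N)$.
- *Gromov's waist inequality* [18], [19]: a continuous map $\mathbb R^N\to\mathbb R^B$, $1\le B\le N$, has a fiber whose $y$-neighborhood has $\gamma_N$-measure at least $\gamma_B\{v:\|v\|\le y\}$, for every $y>0$.

**Lemma 4:** *Let $\Psi$ be a Borel map on $M\times M$ matrices, and let $\tau\ge1$ be an integer. Suppose either that $\Psi$ takes at most $2^S$ values and $B=S/\tau$, or that $\Psi$ is continuous with values in $\mathbb R^B$. Then there are matrices $U^\pm$ of Frobenius norm at most $10M$ and an integer $0\le q<\tau$ such that $\Psi(U^+)=\Psi(U^-)$ and their rows satisfy*

$$
\|U_r^+-U_r^-\|=(1+\varepsilon_r)\lambda,\qquad\lambda=2^{-q}\sqrt{2M},\qquad\frac1M\sum_r\varepsilon_r^2\le\beta:=\frac{C(M+B)}{M^2}.
$$

*Proof:* In each case we construct a random pair with

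$$
U^+-U^-=2^{-q}(\sqrt2\,\Xi+R),
$$

where $\Xi$ is a standard Gaussian matrix. Then

$$
\sum_r\varepsilon_r^2\le\frac2M\Big[\sum_r(\|\Xi_r\|-\sqrt M)^2+\|R\|^2\Big],\tag{9}
$$

and $\mathbb E(\|\Xi_r\|-\sqrt M)^2\le\mathbb E(\|\Xi_r\|^2-M)^2/M=2$.

In the finite case, take independent standard Gaussian matrices $\xi_j$ and put $U=\frac{\sqrt3}2\sum_{j\ge0}2^{-j}\xi_j$, which is again standard Gaussian. The conditional mutual informations $I_j=I(\Psi(U);\xi_j\mid\xi_0,\dots,\xi_{j-1})$ sum to at most $S$. Hence some $q<\tau$ satisfies

$$
\sum_{j\ge0}2^{-j}I_{q+j}\le2S/\tau.
$$

Given $\Psi(U),\xi_0,\dots,\xi_{q-1}$, draw two conditionally independent continuations of the sequence. Let $U^\pm$ be the resulting sums, so that $\Psi(U^+)=\Psi(U^-)$.

Within each continuation, apply Talagrand's inequality successively to the conditional law of $\xi_j$, $j\ge q$. This couples $\xi_j$, at mean-square distance at most $2I_j$, to a standard Gaussian matrix independent of everything drawn earlier. These new matrices define $\Xi$, and

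$$
\mathbb E\|R\|^2\le3\Big(\sum_{j\ge0}2^{-j}\sqrt{2I_{q+j}}\Big)^2\le24B.
$$

Markov's inequality, applied to (9) and to $\|U^\pm\|^2$, gives the required pair.

In the continuous case take $q=0$. If $B>M^2$, the choice $U^+=U^-=0$ suffices. Otherwise, the waist inequality gives a fiber whose $2\sqrt B$-neighborhood has measure at least $3/4$. Two independent standard Gaussian matrices both lie in that neighborhood with probability at least $9/16$. Moving them to the fiber gives $\|R\|\le4\sqrt B$, and Markov's inequality again applies. □

**The signal.** We begin with a reset and then concatenate epochs. Each epoch starts with all active filters within $\zeta$ of $\boldsymbol w(0)$. It uses a scale $\kappa$ and has four parts.

1. *Load.* Index the rows of $U$ by the active filters. For $\|U\|\le10M$, take the segment of Lemma 2 with $O_r=I$ and $a_r=\kappa U_r$. Let $\Psi(U)$ be the state of $F$ after this segment, given the signal so far. Extend $\Psi$ to all $U$ by radial projection, and obtain $U^\pm$ and $\lambda$ from Lemma 4. One of these two matrices will be loaded.

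2. *Align.* Choose $h^\pm\in\mathbb R^M$ with $\|h^+-h^-\|=\kappa\lambda$. Let $O_r$ turn $U_r^+-U_r^-$ into the direction of $h^+-h^-$. Choose $a_r$ so that the midpoint of $\kappa U_r^\pm$ is mapped to the midpoint of $h^\pm$. Lemma 2 gives one segment, common to both signs, after which filter $r$ is within $3\zeta$ of $\boldsymbol w(h_r^\pm)$, where
$$
h_r^\pm=h^\pm\pm\tfrac12\varepsilon_r(h^+-h^-).\tag{10}
$$
The state of $F$ is still the same for both signs.

3. *Test.* Apply a segment that depends on the sign. Let $\mathcal E_r$ be the loss of the fixed vector $\boldsymbol w(h_r^\pm)$ on it.

4. *Reset.* Apply Lemma 3.

Since $F$ is deterministic, we can examine both versions of the epoch in advance and use the one on which $F$ loses more.

In both applications below, all vectors $h$ and $a_r$ in the first two parts have norm $O(m^{3/4})$, and $\mathcal E_r=O(m)$. The norm hypotheses of the lemmas therefore hold, and the active weights stay below $m^C$. By (4), the reset begins with $\Delta_r^2\le9\zeta^2+\mu\mathcal E_r$. Consequently,

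$$
\text{loss of filter }r\text{ in the epoch}\le C(\mathcal E_r+\zeta/\mu).\tag{11}
$$

For Theorem 1(a), take $\kappa=(2M)^{-1/2}$ and $h^\pm=(\pm\gamma,0,\dots,0)$, with $\gamma=2^{-q-1}\ge2^{-\tau}$. In the test, $x$ is a unit impulse and $d$ is the impulse response of $\boldsymbol w(h^\pm)$, which is bounded by $1$.

The first desired sample is $\mp\gamma$, while the output of $F$ is the same for both signs. For one sign, $F$ therefore loses at least $\gamma^2$. On the other hand, (10) gives $\mathcal E_r=3\gamma^2\varepsilon_r^2$.

Put $\zeta=\mu4^{-\tau}/m$. Since $\beta\ge1/m$, (11) bounds the average loss of the active filters in the epoch by $C\beta\gamma^2$.

The epoch has length at most $(2^\tau m/\mu)^C$. Take $\tau=\lceil cb\rceil$ with $c$ small. The assumption on $b$ then makes $2^{-b}$ times this length at most $4^{-\tau}/m\le\beta\gamma^2$. It also keeps the active weights below $2^b$. In both memory models we have $\beta\le CD/m^2$.

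Now sum over epochs and bound $l_n^*$ by the average over the active filters. The initial reset and the last incomplete epoch contribute amounts bounded independently of $n$, whereas $l_n(F)$ grows linearly. This proves (a). □

### Proof of Theorem 1(b)

Divide the orders into $G\le Cm^2/D$ groups, each of size at most $cD/m$. Put $\Theta=8^b$, and visit the groups cyclically while maintaining one delay line. On each visit, start that group's LMS filters from zero and combine them by a fresh copy of (2). End the visit when its loss reaches $\Theta$ or its length reaches $2^b\Theta$.

A visit lasts at most $16^b$ samples, so all stored quantities are bounded by $2^{Cb}$. The LMS update is nonexpansive in the weights and, on this range, $2^{Cb}$-Lipschitz in the data. The mixture is Lipschitz in the stored losses and the predictions. Thus $O(b)$ bits per number keep the loss of a visit within $1$ of its value in exact arithmetic. A suitable choice of $c$ makes the whole state fit in $D$ words.

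Let $k$ be an order whose uninterrupted filter has weight norm at most $2^b$. Consider a visit to its group, during which the uninterrupted filter loses $l$. By Lemma 1 with $\nu=0$, the outputs of the restarted and uninterrupted filters differ by total energy at most $4^b/\mu$. By the bound (3) for the group, the visit costs at most

$$
2l+2\cdot4^b/\mu+8\ln m+1\le2l+\Theta/2.
$$

A completed visit to this group therefore satisfies

$$
l+2^{-b}\cdot(\text{length of the visit})\ge\Theta/4.
$$

Every full cycle contains such a visit and costs at most $G(\Theta+4)$. Hence

$$
l_n(F)\le8G\big(l_n(k)+2^{-b}n\big)+G(\Theta+4).
$$

This proves (b). □

### Proof of Theorem 2

Only the test above fails to be a prediction segment, so we replace it. Apply Lemma 4 with $\tau=1$. Then $\lambda=\sqrt{2M}$ and $1/M\le\beta\le CS/m^2$. Put

$$
p=\lfloor\log_9(1/\beta)\rfloor\ge c\log(m^2/S),\qquad H^\pm(z)=(1\pm z/2)^p,\qquad\sigma=2^{-p}.
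$$

Let $h^\pm$ be the nonconstant coefficients of $H^\pm$, so that $\|h^\pm\|\le(3/2)^p\le M^{1/4}$. Take $\kappa=\|h^+-h^-\|/\sqrt{2M}$ and $\zeta=\mu\sigma^2$.

Let $y^\pm(n)$ be the impulse response of $\sigma/(Q_0H^\pm)$. The coefficients of $1/Q_0=(1-z^L)/(1-z^{3L})$ are bounded by $1$, and those of $1/H^\pm$ have absolute sum $2^p$. Hence $|y^\pm(n)|\le1$. The test is the prediction segment

$$
d(n)=(1-n/T)\,y^\pm(n),\qquad0\le n\le T,
$$

followed by zeros. Its first sample is $\sigma$ for both signs, and its second is $\mp(1-1/T)\sigma p/2$. For one sign, $F$ loses at least $\sigma^2p^2/16$.

By (10), the error of $\boldsymbol w(h_r^\pm)$ on $y^\pm$ is the impulse response of

$$
\sigma\Big(1\pm\varepsilon_r\frac{H^+-H^-}{2H^\pm}\Big).
$$

On the unit circle, the fraction has modulus at most $3^p$. The error on $d$ is this response multiplied by the taper, plus a term of size $O^*(1/T)$ per sample. For a large $T=O^*(1)$, Parseval's identity gives

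$$
\mathcal E_r\le C\sigma^2(1+9^p\varepsilon_r^2).
$$

Since $9^p\beta\le1$, (11) bounds the average loss of the active filters in the epoch by $C\sigma^2$. The epoch has length at most $(m/\mu)^C$, and $\sigma^2\ge1/m$. Summing over epochs as before completes the proof. □

## IV. RANDOMIZED FILTERS AND THE SLIDING WINDOW

In this section, we remove the restriction to deterministic filters by letting the best order change over time. For this situation, [1] computes the mixture weights over a sliding window. Let $\mathrm{mix}(N)$ denote (2) with the sum restricted to the last $N$ samples. The process below is a general filtering signal, and it does not depend on the competing filter.

**Theorem 3:** *There are a window length $N\le(m/\mu)^C$ and a bounded stationary ergodic process $(x,d)$, observed from time $1$, such that every randomized filter $F$ with at most $cm^2$ bits satisfies*

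$$
\liminf_{n\to\infty}\frac{\mathbb E\,l_n(F)}n\ \ge\ \frac{cm}{\ln m}\Big(\limsup_{n\to\infty}\frac{\mathbb E\,l_n(\mathrm{mix}(N))}n+\frac1N\Big).
$$

*Proof:* Take $\zeta=c\mu$. For each epoch, independently draw $U$ uniformly from $\{\pm1\}^{M\times M}$ and an independent uniform active index $r^*$. Apply the following segments.

1. Translate by $a_r=U_r$, using Lemma 2.
2. Apply a unit impulse, with $d$ equal to the impulse response of $\boldsymbol w(U_{r^*})$. Its values lie in $\{0,\pm1\}$.
3. Translate by $a_r=-U_r$.
4. Apply $\lceil\mu^{-1}\ln(5/\zeta)\rceil$ isolated unit impulses, each with $d$ equal to the impulse response of $\boldsymbol w(0)$.

Let $N$ be the total length of these segments, and end the epoch with $N$ zeros. The epochs are independent and identically distributed, so a uniform random time shift makes the process stationary and ergodic.

Suppose that an active filter starts an epoch within $\Delta$ of $\boldsymbol w(0)$. By Lemma 2 and (4), it is within $\Delta+3$ of $\boldsymbol w(0)$ after the third segment. Each impulse of the fourth segment multiplies this distance by $1-\mu$. After a bounded number of epochs, all active filters therefore start each epoch within $\zeta$ of $\boldsymbol w(0)$.

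From then on, Lemma 2 and (4) show that filter $r^*$ loses at most $1$ in its epoch. The preceding zeros have cleared the window. By (3), the mixture loses at most $1+8\ln m$ per epoch.

Now fix the time shift and the random choice of $F$. Suppose that $F$ has $S$ bits, and let $\Psi$ be its state after the first segment. The next $M$ desired samples are $-U_{r^*,1},\dots,-U_{r^*,M}$. Put

$$
y_{rj}=\mathbb E[U_{rj}\mid\Psi,U_{r1},\dots,U_{r,j-1}].
$$

Pinsker's inequality, the chain rule and the independence of the rows give

$$
\sum_{r,j}\mathbb E\,y_{rj}^2\le2\sum_rI(U_r;\Psi)\le2I(U;\Psi)\le2S.
$$

Even if $F$ were told $r^*$, its expected loss on these samples would be at least $M-2S/M$. This is at least $M/2$ when $S\le M^2/4$. Dividing both losses by the epoch length $2N$ proves the theorem. □

## V. CONCLUSION

In this paper, we showed that the LMS filters of different orders carry independent information, even though one signal drives them all. For deterministic filtering, under the word-length and overflow conventions of Theorem 1, the optimal worst-case error ratio with $D$ words is $\Theta(m^2/D)$. For deterministic prediction, a constant ratio already requires quadratic memory, in contrast with the least-squares mixture.

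The bounds concern memory rather than operation counts. The signals that attain them are specially constructed and have small absolute MSE, and we make no claim for stationary Gaussian data. Whether the factor $\log^2(m^2/S)$ in Theorem 2 is optimal remains open.
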